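# Local Stability of Scoring Rules on Single-Peaked Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calver, Pallan, Park and Wilson showed that Bloc voting on single-peaked preferences always elects a locally stable set (for the majority quota) when at least half of the $m$ candidates are elected. We ask how far this number of seats can be lowered by other committee scoring rules. A Chamberlin–Courant rule with harmonic penalties needs only $(6/\pi^2+o(1))\ln^2 m$ seats. This is optimal up to a constant factor among all concave scoring rules, a class that includes Bloc voting, $k$-Borda, proportional approval voting and every Chamberlin–Courant rule. Without concavity, $O(\ln^2m/\ln\ln m)$ seats suffice. That order is optimal among all committee scoring rules that spend a fixed share of their scoring range on the first $\sqrt m$ positions.

**MSC:** 91B12; 91B14

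## 1 Introduction

Bloc voting is among the simplest ways to elect $k$ of $m$ candidates. It is a *committee scoring rule*: each voter scores a set of candidates according to where its members appear on their ballot, and the set with the best total wins. Such rules need no knowledge of the political spectrum. They are also consistent, so that a set which wins in two electorates wins in their union.

A winning set is *locally stable* if no majority of voters agrees that some losing candidate is better than every winner. Calver, Pallan, Park and Wilson [6, Proposition 4.6] proved that, on single-peaked preferences, Bloc voting elects a Gehrlein-stable set, and hence a locally stable one, whenever $k\ge\lceil m/2\rceil$. They also gave examples with fewer seats in which local stability fails. These failures are due to the voting method. A single-peaked election with an odd number of voters has a Condorcet winner [4], and any set containing that candidate is locally stable.

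In this article, we ask how many seats a committee scoring rule needs in order to guarantee local stability on single-peaked preferences. Changing the points awarded to individual candidates helps little, since $m/3$ seats are still required. The picture is different if voters score a set by their favorite member. We show that a Chamberlin–Courant rule with harmonic penalties needs only about $(6/\pi^2)\ln^2m$ seats. With $1000$ candidates, $59$ seats suffice.

Our main results are lower bounds showing how far this improvement can go. As $m$ grows, every Chamberlin–Courant rule needs at least $(3/\pi^2-o(1))\ln^2m$ seats. Every *concave* rule, meaning one in which additional highly ranked winners bring diminishing returns, needs $\Omega(\ln^2m)$ seats. Concavity cannot simply be dropped, as we construct a scoring rule that saves a further factor of $\ln\ln m$. That saving is the most available to *balanced* rules, which spend a fixed share of their scoring range on the first $\sqrt m$ positions. We prove no lower bound for rules that are neither concave nor balanced.

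Committee scoring rules were introduced in [10], axiomatized in [15] and classified in [12]. Local stability was defined in [2]. For the majority quota it corresponds to the Condorcet winning sets of [11], and five candidates suffice to form such a set in any election [16], improving on six [8]. On single-peaked preferences, methods that use the spectrum directly achieve local stability for the Droop quota [2] and core stability [13]. The frequency with which particular scoring rules elect a Condorcet committee is studied in [9]. We know of no earlier local stability guarantee for a committee scoring rule with $k=o(m)$.

In Section 2, we define the rules and the stability condition. Section 3 treats separable rules and Chamberlin–Courant rules. In Section 4, we prove the lower bound for all concave rules. Section 5 treats rules that need not be concave, and Section 6 concludes.

## 2 Scoring Rules, Single-Peaked Preferences and Local Stability

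There are $N$ voters, where $N$ is odd, and each strictly ranks all $m$ candidates. The number of winners satisfies $1\le k<m$. We write $H_n=1+\frac12+\dots+\frac1n$ and $H_0=0$.

### 2.1 Committee Scoring Rules

It is convenient to use penalties rather than scores.

**Definition 2.1.** A *committee scoring rule* is given by a function $f(i_1,\dots,i_k)$, defined for $1\le i_1<\dots<i_k\le m$ and nondecreasing in each argument. A voter who ranks the members of a set $W$ in positions $i_1<\dots<i_k$ gives $W$ the penalty $f(i_1,\dots,i_k)$. The winning sets are the sets of size $k$ with least total penalty.

The function $f$ may depend on $m$ and $k$ in any way.

**Definition 2.2.** A rule is *concave* if
$$f(i_1,\dots,i_k)=\sum_{s=1}^k\ \sum_{t<i_s}a_{t,s},\qquad\text{where } a_{t,1}\ge a_{t,2}\ge\dots\ge a_{t,k}\ge0\ \text{ for } 1\le t<m.$$

Thus $a_{t,s}$ is charged when a voter has fewer than $s$ winners among their top $t$ candidates. In the language of [12], these are the decomposable rules with diminishing returns. We write $a_t=a_{t,1}$ and $A(r)=a_1+\dots+a_r$. Table 1 lists some examples.

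| Rule | $a_{t,s}$ |
|---|---|
| Bloc voting | $1$ if $t=k$, otherwise $0$ |
| $k$-Borda | $1$ |
| Any (weakly) separable rule | $a_t$ |
| Proportional approval voting on the top $k$ | $1/s$ if $t=k$, otherwise $0$ |
| Any ordered weighted average rule with weights $1=\alpha_1\ge\dots\ge\alpha_k\ge0$ | $\alpha_sa_t$ |
| Any Chamberlin–Courant rule [7] | $a_t$ if $s=1$, otherwise $0$ |

*Table 1: Some concave rules.*

A voter's favorite member of $W$ is their *representative*. A Chamberlin–Courant rule charges $A(i_1-1)$, which depends only on the representative. The *harmonic rule* is the Chamberlin–Courant rule with $a_t=1/t$, so it charges $H_{i_1-1}$. Harmonic weights on positions are familiar from single-winner voting; see [5], for example.

**Observation 1.** Suppose a voter has $n_t$ members of $W$ among their top $t$ candidates, and the member in position $i$ is replaced by a non-member in position $j$. Under a concave rule, the voter's penalty rises by $\sum_{t=i}^{j-1}a_{t,n_t}$ if $j>i$. It falls by $\sum_{t=j}^{i-1}a_{t,n_t+1}$ if $j<i$.

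### 2.2 Single-Peaked Preferences and Local Stability

We label the candidates from left to right by consecutive integers, not necessarily starting at $1$. A ranking is *single-peaked* if, for every $t$, its top $t$ candidates form an interval. If $M$ is the right-most candidate, then $e(z)$ denotes the single-peaked ranking
$$z\succ z+1\succ\dots\succ M\succ z-1\succ z-2\succ\cdots.$$

**Definition 2.3.** A group of voters *blocks* $W$ if there is a candidate $c$ whom each of them prefers to every member of $W$. The set $W$ is *locally stable* if no group of more than $N/2$ voters blocks it. A rule is *locally stable* if, on every single-peaked profile, all of its winning sets are locally stable.

**Example 2.4. Bloc Voting and the Harmonic Rule.** Let $m=5$ and $k=2$, and consider seven voters with the following rankings.

| Voters | Ranking |
|---|---|
| 3 | $1\succ2\succ3\succ4\succ5$ |
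| 2 | $3\succ2\succ4\succ5\succ1$ |
| 2 | $5\succ4\succ3\succ2\succ1$ |

Bloc voting elects $\{1,2\}$, which the last four voters block with candidate $3$. The harmonic rule elects $\{1,3\}$, with total penalty $2H_2=3$. This set is locally stable.

Our lower bounds use *weighted profiles*, which assign real weights of total $1$ to single-peaked rankings.

**Observation 2.** Suppose the rankings with peak at most $0$ have weight greater than $\theta$, and no winning set of the weighted profile has a member $y\le0$. Then there is an ordinary profile, with $N$ odd, in which every winning set is blocked by more than $\theta N$ voters.

Indeed, both hypotheses amount to finitely many strict inequalities. They therefore survive when the weights are approximated by multiples of $1/N$ for a large odd $N$. Every voter with peak at most $0$ then prefers candidate $0$ to all the winners.

## 3 Separable Rules and Chamberlin–Courant Rules

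### 3.1 Separable Rules

We first show that rules which, like Bloc voting, add up points for individual candidates need a linear number of seats.

**Proposition 3.1.** *If $k<m/3$, then no separable rule is locally stable.*

*Proof.* Label the candidates $1,\dots,m$ and take the $2k+1$ voters $e(1),\dots,e(2k+1)$. Let $N_t(j)$ count the voters with $j$ among their top $t$. The rule elects $k$ candidates with the greatest values of $\sum_ta_tN_t(j)$.

Let $j\le k+1<j'\le2k+1$. If $t<m-k$, then $N_t(j)=\min(j,t)\le\min(j',t)\le N_t(j')$. If $t\ge m-k$, then every interval of $t$ candidates contains $j'$, so again $N_t(j)\le N_t(j')$. There are $k$ choices of $j'$, so some winning set avoids $1,\dots,k+1$. The first $k+1$ voters block it with candidate $k+1$. ∎

### 3.2 The Harmonic Rule

The constant $6/\pi^2$ comes from two elementary identities.

**Lemma 3.2.** *For all $n\ge0$ and $d\ge1$,*
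$$\sum_{j=1}^n\frac{H_n-H_{n-j}}{j}=\sum_{j=1}^n\frac1{j^2}\qquad\text{and}\qquad\sum_{r=d}^\infty\frac{H_r-H_{r-d}}{r}=\frac{\pi^2}{6}.$$

*Proof.* The first left side is the sum of $1/(jt)$ over pairs $j,t\le n$ with $j+t>n$. Passing from $n-1$ to $n$ adds the pairs with $\max(j,t)=n$, which contribute $2H_n/n-1/n^2$. It removes the pairs with $j+t=n$, which contribute $2H_{n-1}/n$. The net change is $1/n^2$.

For the second identity, write $H_r-H_{r-d}=\sum_{j=0}^{d-1}1/(r-j)$ and sum over $r$ first. Each sum with $j\ge1$ telescopes, giving
$$\sum_{r\ge d}\frac1{r^2}+\sum_{j=1}^{d-1}\frac{H_{d-1}-H_{d-1-j}}{j}.$$
By the first identity, this equals $\sum_{r\ge1}1/r^2$. ∎

The next proof starts from a swap argument of the kind used for proportional approval voting in [1].

**Proposition 3.3.** *Let $K=\frac6{\pi^2}H_m^2+3H_m$. On a single-peaked profile, no winning set of the harmonic rule is blocked by more than $KN/k$ voters. If $k\ge K+2$, the harmonic rule is locally stable.*

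*Proof.* Let $W$ be a winning set. Let $w\in W$ represent the fewest voters, say $N_0$ of them. For $x\notin W$, let $\Delta(x)$ be the drop in total penalty if voters may also use $x$ as their representative. Replacing $w$ by $x$ changes the total penalty by at most $H_mN_0-\Delta(x)$. Hence
$$\Delta(x)\le\lambda:=H_mN_0\qquad\text{for all }x\notin W.$$

Suppose a group $B$ blocks $W$ with candidate $c$. Let $G$ be the maximal interval of non-members containing $c$. Let $c^-$ and $c^+$ be the members just to the left and right of $G$, when they exist. Reflecting the spectrum if necessary, we may assume that $c^+$ exists, and that either $c^-$ does not exist or $c-c^->|G|/2$.

Consider a voter in $B$ whose representative is in position $n+1$. Their top $n$ candidates form an interval in $G$ that contains $c$ and is adjacent to the representative. So the representative is $c^-$ or $c^+$, and we divide $B$ into $B^-$ and $B^+$ accordingly. The voter's contributions to $\Delta(x)$, as $x$ runs over their top $n$ candidates, are the numbers $H_n-H_{n-j}$ for $j=1,\dots,n$.

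These numbers add up to $n$. For a voter in $B^-$ we have $n\ge c-c^->|G|/2$. Since $\sum_{x\in G}\Delta(x)\le|G|\lambda$, it follows that $|B^-|\le2\lambda$.

For a voter in $B^+$, the top $n$ candidates are $c^+-1,\dots,c^+-n$ in some order. Consider the inequality
$$\Delta(c)+\sum_{j=1}^{|G|}\frac{\Delta(c^+-j)}{j}\le(1+H_m)\lambda.$$
The voter contributes at least $1/n$ to $\Delta(c)$. By the rearrangement inequality and Lemma 3.2, they contribute at least $\sum_{j\le n}1/j^2$ to the sum. Together these are at least $\pi^2/6$. Thus $|B^+|\le\frac6{\pi^2}(1+H_m)\lambda$, and so $|B|\le KN_0$.

The first claim follows because $N_0\le N/k$. At least $k-2$ members represent nobody in $B$, so also $(k-2)N_0\le N-|B|$. If $k\ge K+2$, this gives $|B|\le N-|B|$. ∎

On single-peaked profiles, a winning set of any Chamberlin–Courant rule can be found in polynomial time [3].

### 3.3 A Lower Bound for Chamberlin–Courant Rules

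To defeat a rule, we spread out a majority so that no single candidate is worth much to it. The spread must be adapted to the rule. The next lemma does this using the covering argument for the one-sided Hardy–Littlewood maximal function [14].

**Lemma 3.4.** *Let $1\le b\le X$, let $a_1,\dots,a_X\ge0$ have partial sums $A(r)$, and let $\Lambda=H_X-H_{b-1}$. There is a probability distribution $(\mu_r)$ on $\{b,\dots,X\}$ such that, for every $d\ge1$,*
$$\sum_{r\ge d}\mu_r\big(A(r)-A(r-d)\big)\le\delta,\qquad\text{where }\ \delta=\frac{\pi^2A(X)}{3\Lambda^2}.\tag{1}$$

*Proof.* For $1\le r\le X$, let
$$\varphi(r)=\max_{1\le d\le r}\frac{A(r)-A(r-d)}{H_r-H_{r-d}}.$$
If $\varphi(r)=0$ for some $r\ge b$, put all the weight on that $r$. Otherwise, let $Z=\sum_{r=b}^X1/(r\varphi(r))$ and $\mu_r=1/(Zr\varphi(r))$. By Lemma 3.2, the left side of (1) is at most $\pi^2/(6Z)$. It remains to bound $Z$ from below.

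For $z>0$, let $E_z=\{r:\varphi(r)\ge1/z\}$. Take the largest $r\in E_z$ and an interval $(r-d,r]$ attaining $\varphi(r)$. Repeat with the largest element of $E_z$ that is at most $r-d$, and continue in this way. This covers $E_z$ by disjoint intervals, on each of which $\sum1/t\le z\sum a_t$. Hence $\sum_{r\in E_z}1/r\le zA(X)$, and
$$Z=\int_0^\infty\sum_{b\le r\le X,\ r\notin E_z}\frac1r\ dz\ \ge\ \int_0^{\Lambda/A(X)}\big(\Lambda-zA(X)\big)\,dz=\frac{\Lambda^2}{2A(X)}.\qquad∎$$

**Proposition 3.5.** *Let $X=\lfloor m/(k+1)\rfloor$. If $k<\frac3{\pi^2}H_X^2$, then no Chamberlin–Courant rule is locally stable. If $k<\frac6{\pi^2}H_X^2$, then the harmonic rule is not locally stable.*

*Proof.* If $A(X)=0$, take a single voter. The set in positions $2,\dots,k+1$ wins and is blocked. So assume $A(X)>0$.

For a general rule, apply Lemma 3.4 with $b=1$. For the harmonic rule, take $\mu_r=1/(rH_X)$ instead. By Lemma 3.2, this satisfies (1) with $\delta=\pi^2/(6H_X)$. In both cases, the hypothesis on $k$ says that $\delta<A(X)/k$. Choose $\theta>1/2$ with $\theta\delta<(1-\theta)A(X)/k$.

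Label the candidates starting from $1-X$, and divide $1,\dots,kX$ into $k$ intervals of length $X$, called *cells*. Let $W^*$ consist of the left endpoints of the cells. Give weight $(1-\theta)/k$ to $e(z)$ for each $z\in W^*$. Give weight $\theta\mu_r$ to $e(1-r)$ for $1\le r\le X$.

Suppose $W$ has $t\ge1$ members that are at most $0$. Then at least $t$ cells contain no member. So the minority gives $W$ a penalty of at least $t(1-\theta)A(X)/k$, while it gives $W^*$ none.

The ranking $e(1-r)$ gives $W^*$ the penalty $A(r)$. It gives $W$ less only if its representative is $1-d$ for some $1\le d\le r$, and then the penalty is $A(r-d)$. Applying (1) to each of the $t$ members, the majority saves at most $t\theta\delta$. Hence $W$ is strictly worse than $W^*$, and Observation 2 applies. ∎

## 4 Concave Rules

Under a general concave rule, the majority may value a second or third winner, and moving that seat to a distant minority may be costly. We therefore use two minorities. One sits next to the majority and takes the seat if the majority values it. The other is far away and takes the seat if the majority does not.

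**Proposition 4.1.** *Let $0<\theta<1$ and $m>(k+1)^3$, and suppose that*
$$k<\frac{3(1-\theta)^2}{4\pi^2\theta}\,\ln^2\frac{m}{(k+1)^3}.\tag{2}$$
*Then for every concave rule there is a single-peaked profile with a winning set that is blocked by more than $\theta N$ voters.*

*Proof.* Let $X=\lfloor m/(k+1)^2\rfloor>k$. If $A(X)=0$, then $a_{t,s}=0$ for all $t\le k$. With a single voter, the set in positions $2,\dots,k+1$ then wins and is blocked. So assume $A(X)>0$.

Inequality (2) remains true if $\theta$ is increased slightly. By Observation 2, it is therefore enough to find a weighted profile in which the peaks at most $0$ have weight $\theta$ and no winning set has a member $y\le0$.

Apply Lemma 3.4 with $b=k$ to obtain $(\mu_r)$ and $\delta$. Here $\Lambda\ge\ln\frac{X+1}{k}\ge\ln\frac m{(k+1)^3}$. Let $w=(1-\theta)/2$ and $\beta=\theta\delta/w$. Then (2) gives
$$\beta<wA(X)/k.\tag{3}$$

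For $1\le s\le k$, let $G_s(T)=\sum_{t=s}^Ta_{t,s}$. Consider the $k+1$ values $T=kX,2kX,\dots,(k+1)kX$. Each $G_s$ is nondecreasing, so at most one of these values satisfies $G_s(T)\le\beta<G_s(T+kX)$. Hence we can choose $T$ among them such that
$$\text{for every } s,\quad\text{either } G_s(T)>\beta\quad\text{or}\quad G_s(T+kX)\le\beta.\tag{4}$$

Label the candidates starting from $1-X$. The right-most candidate is $m-X\ge(k+2)kX\ge T+kX$. Divide $T+1,\dots,T+kX$ into $k$ cells of length $X$. The profile is shown in Table 2.

| Voters | Ranking | Weight |
|---|---|---|
| Left | $e(k-r)$, for $k\le r\le X$ | $\theta\mu_r$ |
| Middle | $e(1)$ | $w$ |
| Right | $e(z)$, for $z$ the left endpoint of a cell | $w/k$ each |

*Table 2: A weighted profile that defeats a given concave rule.*

Suppose $W$ has a member $y\le0$. We show that $W$ does not win. Let $u\le k-1$ be the number of members in $[1,T]$. Let $h$ be the smallest positive non-member, so that $h\le u+1\le k$. Let $W_1$ be obtained from $W$ by replacing $y$ with $h$. We compare the two sets using Observation 1.

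- The left ranking $e(k-r)$ prefers $h$ to $y$ unless $r\ge d:=k-y$. In that case $y$ is in position $r-d+1$ and $h$ is in position at most $r+1$, so the penalty rises by at most $A(r)-A(r-d)$. By (1), the left voters' weighted penalty rises by at most $\theta\delta=w\beta$.
- The middle ranking has $h$ in position at most $u+1$, has $y$ in a position greater than $T$, and has $n_t\le u$ for $t\le T$. By concavity, its penalty falls by at least $G_{u+1}(T)$.
- Every right ranking prefers $h$ to $y$.

If $G_{u+1}(T)>\beta$, then $W_1$ is strictly better than $W$, and we are done.

Otherwise, (4) gives $G_{u+1}(T+kX)\le\beta$. Since $W_1$ has at most $k-1$ members to the right of $T$, some cell contains no member. Let $z$ be its left endpoint, and let $v$ be the right-most member of $W_1$ in $[1,T]$. Let $W_2$ be obtained from $W_1$ by replacing $v$ with $z$.

- A left or middle ranking places all $u+1$ members of $W_1\cap[1,T]$ at or above $v$. It places $z$ in position at most $z+X\le T+kX+1$. So every term $a_{t,n_t}$ in Observation 1 has $n_t\ge u+1$ and $u+1\le t\le T+kX$. The penalty rises by at most $G_{u+1}(T+kX)\le\beta$.
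- Every right ranking prefers $z$ to $v$. The ranking $e(z)$ has no member of $W_1$ among its top $X$ candidates, so its penalty falls by at least $A(X)$.

Since $\theta+2w=1$, the total change in penalty from $W$ to $W_2$ is at most
$$w\beta+(\theta+w)\beta-wA(X)/k=\beta-wA(X)/k.$$
This is negative by (3). ∎

Together, Propositions 3.3, 3.5 and 4.1 (with $\theta=1/2$) give the following.

**Proposition 4.2.** *As $m\to\infty$:*

1. *The least $k$ for which the harmonic rule is locally stable is $\left(\frac6{\pi^2}+o(1)\right)\ln^2m$.*
2. *Every locally stable Chamberlin–Courant rule has $k\ge\left(\frac3{\pi^2}-o(1)\right)\ln^2m$.*
3. *Every locally stable concave rule has $k\ge\left(\frac3{8\pi^2}-o(1)\right)\ln^2m$.*

*Proof.* For the lower bounds we may assume $k\le\ln^2m$. Then both $H_{\lfloor m/(k+1)\rfloor}$ and $\ln(m/(k+1)^3)$ equal $(1+o(1))\ln m$. ∎

The same results also apply to quotas other than a majority.

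**Corollary 4.3.** *Let $m$ be sufficiently large and $k\le m^{1/4}$. Let $\theta^*$ be the infimum of those $\theta$ for which some concave rule never elects, on a single-peaked profile, a set blocked by more than $\theta N$ voters. Then $\theta^*=\Theta\big(\min\{1,\ln^2m/k\}\big)$.*

*Proof.* The upper bound is Proposition 3.3. For the lower bound, let $L=\ln(m/(k+1)^3)\ge\frac14\ln m-\ln8$. Then $\theta=\frac1{20}\min\{1,L^2/k\}$ satisfies (2). ∎

Thus, for $\ln^2m\le k\le m^{1/4}$, the best concave rules miss the Droop quota by a factor of order $\ln^2m$.

## 5 Beyond Concave Rules

### 5.1 A Rule That Needs Fewer Seats

Define the *logarithmic rule* by
$$f(i_1,\dots,i_k)=\sum_{s=1}^k\frac{\ln(i_1+i_s)}{s}.$$
Under this rule, a better representative is worth more to a voter who has many other winners ranked just below their current one.

**Proposition 5.1.** *Let $L$ be an integer with $1\le L\le k$. On a single-peaked profile, a group that blocks a winning set of the logarithmic rule has size at most*
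$$\frac{2H_m}{k}\left(\frac{24H_m}{H_L}+3L\right)N.$$
*Taking $L=\lceil\sqrt{H_m}\,\rceil$, there is an absolute constant $C_0$ such that, for large $m$, the rule is locally stable whenever $k\ge C_0\ln^2m/\ln\ln m$.*

*Proof.* Let $W$ be a winning set and let $x\notin W$. Suppose a voter ranks $W\cup\{x\}$ in positions $j_1<\dots<j_{k+1}$, and charge this larger set $f(j_1,\dots,j_k)$. Let $\Delta(x)$ be the resulting drop in total penalty compared with $W$. Every voter's contribution to $\Delta(x)$ is nonnegative.

Let $g_s=\ln\frac{j_1+j_{s+1}}{j_1+j_s}$. For $u\ge2$, deleting the member in position $j_u$ raises the voter's penalty by $\sum_{s=u}^kg_s/s$. Deleting the member in position $j_1$ raises it by at most $\sum_{s=1}^k(g_s+\ln2)/s$, because $j_2+j_{s+1}\le2(j_1+j_{s+1})$. These $k+1$ increases add up to at most
$$\sum_{s=1}^kg_s+H_k\ln2\le\ln m+H_k\ln2\le2H_m.$$
Since $W$ wins, each of the $k+1$ deletions raises the total penalty by at least $\Delta(x)$. Hence $\Delta(x)\le\lambda:=2H_mN/k$.

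Now suppose $B$ blocks $W$ with candidate $c$. Consider a voter in $B$ who ranks $W$ in positions $r=i_1<\dots<i_k$. If they rank $x$ in position $p<r$, their contribution to $\Delta(x)$ is
$$\sum_{s=1}^k\frac1s\ln\frac{r+i_s}{p+i_{s-1}},\qquad\text{where }i_0=p.\tag{5}$$
Let $B_1$ consist of the voters in $B$ with $i_L\le2r$, and let $B_2$ consist of the rest.

For a voter in $B_1$ and $p\le r/2$, each of the first $L$ ratios in (5) is at least $(r+i_s)/(r/2+i_s)\ge6/5$. So (5) is at least $H_L/6$. There are $\lfloor r/2\rfloor\ge(r-1)/2$ such candidates $x$. Each lies with $c$ in an interval of $r-1$ candidates, so $|x-c|+1\le r-1$. The voter therefore contributes at least $H_L/12$ to the left side of
$$\sum_{x\notin W}\frac{\Delta(x)}{|x-c|+1}\le2H_m\lambda.$$
Hence $|B_1|\le24H_m\lambda/H_L$.

For a voter in $B_2$, take $x=c$. The terms $s=2,\dots,L$ of (5) add up to at least $\frac1L\ln\frac{r+i_L}{2r}\ge\frac1{3L}$. Hence $|B_2|\le3L\lambda$. ∎

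### 5.2 A Lower Bound for Balanced Rules

Now let $f$ be any committee scoring rule, normalized so that $f(1,\dots,k)=0$. For $0\le r\le m-k$, let
$$R(r)=f(r+1,\dots,r+k).$$
A voter with no winner among their top $r$ candidates has penalty at least $R(r)$, and $R(m-k)$ is the largest possible penalty.

**Definition 5.2.** Let $C\ge1$ and $k\le m/2$. A rule is *$C$-balanced* if $R(m-k)\le C\,R(\lfloor\sqrt m\rfloor)$.

For the logarithmic rule, $H_k\ln\frac{2r}{k+1}\le R(r)\le H_k\ln(r+1)$ when $r\ge1$. So it is $3$-balanced when $m$ is large and $k\le\ln^2m$.

Without concavity, a minority may have no use for one or two spare seats. The next lemma constructs, for any rule, a minority that has a use for every seat.

Fix an integer $\ell\ge k$, and let $\rho=\lceil\log_22k\rceil$ and $S=4^{\rho+1}\ell$. Suppose there are at least $k$ candidates $y\le0$, and the right-most candidate is $M\ge S$. For a profile $Q$ with any number of voters, let $V_t(Q)$ be the least average penalty of a set of size $k$ with exactly $t$ members $y\le0$.

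**Lemma 5.3.** *There is a single-peaked profile $Q$ such that $V_0(Q)$ is attained by a subset of $[1,S]$, and for $1\le t\le k$,*
$$V_t(Q)\ge V_0(Q)+t\eta,\qquad\text{where }\ \eta=\frac{R(\ell)}{2k(\rho+2)}.$$

*Proof.* For each *level* $j=0,\dots,\rho$, lay out $2^{j+1}$ consecutive cells of length $\ell_j=4^{\rho-j}\ell$. Level $0$ starts at candidate $1$, and each later level starts just after the previous one. All the cells lie in $[1,S-k]$. Group the cells of level $j$ into $2^j$ adjacent pairs.

A *level-$j$ profile* is specified by integers $o_i\ge0$, one for each pair, with $\sum o_i\le k$. Suppose the cells of pair $i$ start at $b$ and $c$, where $b<c$, and let $p=c+o_i-1$. The pair supplies two voters, with rankings $e(c)$ and
$$p\succ p-1\succ\dots\succ b\succ p+1\succ\dots\succ M\succ b-1\succ b-2\succ\cdots.\tag{6}$$
Both have $c,\dots,p$ as their top $o_i$ candidates. All peaks are at most $S-k$, so a member beyond $S$ can be moved to a vacancy in $(S-k,S]$ without harm. Thus $V_0$ is attained inside $[1,S]$.

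The *height* of the profile is $(j+1)k-\sum o_i$, which lies between $0$ and $(\rho+1)k$. We describe two moves. Each changes the profile and a set $W$ together, without raising the average penalty.

*Move 1 applies when some $o_i>0$ and $W$ has a member $y\le0$.* With $b$ and $p$ as above, let $h$ be the largest non-member with $h\le p$. Then $h\ge b$, since $\ell_j\ge k$. Replace $y$ by $h$ and lower $o_i$ by one.

Voter (6) had the members $h+1,\dots,p$ in the first $p-h$ positions, and now has $h,\dots,p-1$ there. They rank $p$ higher than they ranked $y$, and no other member moves down. All other voters are unchanged and prefer $h$ to $y$. This move raises the height by one.

*Move 2 applies when all $o_i=0$ and $j<\rho$.* Each cell now has one voter who ranks that cell first, then everything to its right, and then everything to its left. First move any members lying beyond the last cell of level $j$ into vacancies in that cell, which harms nobody. Then pass to the level-$(j+1)$ profile in which $o_i$ is the number of members in the old cell $i$. Move these members to the common top $o_i$ candidates of the new pair $i$.

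Compare the voter of the old cell $i$ with either voter of the new pair $i$.

- The members from cell $i$ now occupy the top positions.
- A member from a cell $i'>i$ had position greater than $(i'-i)\ell_j$. It now has position at most $(i'-i+1)\ell_j/2\le(i'-i)\ell_j$.
- Any other member $x$ has position $M-x+1$ in both profiles, and it has either stayed in place or moved to the right.

So the average penalty does not rise. This move does not lower the height or change the members $y\le0$.

At level $\rho$, at least half of the $2^\rho\ge2k$ pairs contain no member. Each voter's top $\ell$ candidates lie in their own pair, so every set has average penalty at least $R(\ell)/2=(\rho+2)k\eta$.

Among the profiles of all levels, choose $Q$ to minimize $V_0(Q)-\eta\cdot\operatorname{height}(Q)$. The level-$0$ profile with $o_1=k$ has $V_0=0$ and height $0$. Hence $V_0(Q)\le(\rho+1)k\eta$.

Start from $Q$ and a set attaining $V_t(Q)$. Apply the moves until level $\rho$ is reached or Move 1 has been used $t$ times. In the first case, $V_t(Q)\ge(\rho+2)k\eta\ge V_0(Q)+t\eta$. In the second case, we reach a profile $Q'$ whose height exceeds that of $Q$ by at least $t$, together with a set having no member $y\le0$. By the choice of $Q$, we get $V_t(Q)\ge V_0(Q')\ge V_0(Q)+t\eta$. ∎

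**Proposition 5.4.** *Fix $C\ge1$. For all sufficiently large $m$, every locally stable $C$-balanced committee scoring rule has*
$$k\ge\frac{\ln^2m}{200\,C\ln\ln m}.$$

*Proof.* We may assume $k\le\ln^2m$. Let $\ell=\lfloor\sqrt m\rfloor$. If $R(\ell)=0$, then $f$ is constant and the rule is not locally stable. So assume $R(\ell)>0$.

Let $X=\lfloor m/2\rfloor$ and label the candidates starting from $1-X$. Since $S\le64k^2\ell$, Lemma 5.3 applies for large $m$. Let $Q$ be the resulting profile, and let $W^*\subseteq[1,S]$ attain $V_0(Q)$. Apply Lemma 3.4 with $a_t=R(t)-R(t-1)$ and $b=S+1$. Then
$$\Lambda=\left(\tfrac12-o(1)\right)\ln m\qquad\text{and}\qquad\delta\le\frac{\pi^2C\,R(\ell)}{3\Lambda^2}.$$

Suppose that $\eta>2\delta$, and choose $\theta>1/2$ with $(1-\theta)\eta>2\theta\delta$. Share weight $1-\theta$ equally among the voters of $Q$. Give weight $\theta\mu_r$ to $e(S+1-r)$ for $S<r\le X$.

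The ranking $e(S+1-r)$ has all of $W^*$ among its top $r$ candidates, so it gives $W^*$ a penalty of at most $R(r)$. Let $W$ have $t\ge1$ members $y\le0$. If this ranking's representative in $W$ is some $y$ with $S+1-r\le y\le0$, its penalty is at least $R(r-d)$, where $d=S+1-y$. Otherwise its penalty is at least $R(r-S)$.

Applying (1) to these $t+1$ values of $d$, the majority saves at most $(t+1)\theta\delta\le2t\theta\delta$ compared with $W^*$. By Lemma 5.3, the minority loses at least $t(1-\theta)\eta$. So $W$ does not win, and Observation 2 contradicts local stability.

Hence $\eta\le2\delta$, which gives $k(\rho+2)\ge3\Lambda^2/(4\pi^2C)$. Since $\rho+2\le(2/\ln2+o(1))\ln\ln m$ and $3\ln2/(32\pi^2)>1/200$, the result follows. ∎

## 6 Conclusion

We have measured how many seats a scoring rule needs to guarantee local stability on single-peaked preferences. For separable rules the answer is linear in $m$, so the guarantee for Bloc voting in [6] has the right order. For concave rules the answer is $\Theta(\ln^2m)$, and the harmonic rule is asymptotically within a factor of $16$ of the best. For $C$-balanced rules with a fixed $C\ge3$, the answer is $\Theta(\ln^2m/\ln\ln m)$.

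Two questions remain open. The best constant for Chamberlin–Courant rules lies between $3/\pi^2$ and $6/\pi^2$, and we do not know whether the harmonic rule attains it. We also do not know whether a rule that is neither concave nor balanced can do better than the logarithmic rule.

## References

[1] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman & T. Walsh, Justified representation in approval-based committee voting, *Soc. Choice Welf.*, **48** (2017), 461–485.

[2] H. Aziz, E. Elkind, P. Faliszewski, M. Lackner & P. Skowron, The Condorcet principle for multiwinner elections: from shortlisting to proportionality, *Proc. IJCAI* (2017), 84–90.

[3] N. Betzler, A. Slinko & J. Uhlmann, On the computation of fully proportional representation, *J. Artif. Intell. Res.*, **47** (2013), 475–519.

[4] D. Black, On the rationale of group decision-making, *J. Pol. Econ.*, **56** (1948), 23–34.

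[5] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia & O. Sheffet, Optimal social choice functions: a utilitarian view, *Artif. Intell.*, **227** (2015), 190–213.

[6] A. Calver, S. Pallan, A. Park & J. Wilson, Bloc voting on single peaked preferences, arXiv:2602.16734 (2026).

[7] J. R. Chamberlin & P. N. Courant, Representative deliberations and representative decisions: proportional representation and the Borda rule, *Am. Polit. Sci. Rev.*, **77** (1983), 718–733.

[8] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta & K. Wang, Six candidates suffice to win a voter majority, *Proc. STOC* (2025), 1590–1601.

[9] M. Diss, E. Kamwa & A. Tlidi, The Chamberlin–Courant rule and the $k$-scoring rules: agreement and Condorcet committee consistency, working paper halshs-01817943 (2018).

[10] E. Elkind, P. Faliszewski, P. Skowron & A. Slinko, Properties of multiwinner voting rules, *Soc. Choice Welf.*, **48** (2017), 599–632.

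[11] E. Elkind, J. Lang & A. Saffidine, Condorcet winning sets, *Soc. Choice Welf.*, **44** (2015), 493–517.

[12] P. Faliszewski, P. Skowron, A. Slinko & N. Talmon, Committee scoring rules: axiomatic characterization and hierarchy, arXiv:1802.06483 (2018).

[13] G. Pierczyński & P. Skowron, Core-stable committees under restricted domains, arXiv:2108.01987 (2021).

[14] F. Riesz, Sur un théorème de maximum de MM. Hardy et Littlewood, *J. London Math. Soc.*, **7** (1932), 10–13.

[15] P. Skowron, P. Faliszewski & A. Slinko, Axiomatic characterization of committee scoring rules, *J. Econ. Theory*, **180** (2019), 244–273.

[16] H. Song, T. Nguyen & Y.-S. Lin, A few good choices, *Proc. SODA* (2026), 4861–4874.
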